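\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Joint Sensing and Communication over Fading Channels:\\
Discrete and Smooth Optimal Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-antenna transmitter sends data over a fading channel known only to the receiver, and estimates a Gaussian target from the echo under squared error. The capacity-distortion tradeoff is a maximum over input distributions, which Kobayashi, Caire and Kramer evaluated numerically for Rayleigh fading. We study the maximizer. For Rayleigh fading and an echo at least as strong as the data link, as in their example, the optimal amplitude is discrete with infinitely many levels, at every power and every interior point of the tradeoff. If the power gain has all exponential moments, it is discrete for every echo strength. Discreteness fails for a class of heavier-tailed laws that includes Rayleigh fading with any lognormal shadowing, and every Weibull law heavier than Rayleigh. For these laws and each interior distortion, the optimal input has a smooth and everywhere positive density once the data link is strong enough. Within the Weibull family, Rayleigh fading is thus the threshold between the two behaviors.
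\end{abstract}

\section{Introduction}
A signal that serves both radar and data transmission faces two opposing demands. Estimation favors constant energy, while communication favors Gaussian symbols. Kobayashi, Caire and Kramer \cite{kck} expressed the best compromise for memoryless channels as a capacity-distortion function, that is, a maximum of mutual information under a sensing cost. Their wireless example is a Rayleigh fading channel with receiver state information. Its two endpoints are achieved by binary and by Gaussian inputs, and the curve between them was computed with a Blahut-Arimoto algorithm on finite constellations (see also \cite{akwc}). The form of the optimal signal between the endpoints was not determined.

The same conflict was later studied for multiple antennas in \cite{xiong,khan}. The results closest to ours are due to Wang, Wang and Caire. They showed in \cite{wwc1} that no continuous density with full support is optimal away from the Gaussian endpoint. For one transmit antenna, they showed in \cite{wwc2} that the optimal amplitude is discrete, with infinitely many levels near that endpoint. Both papers assume that the transmitter knows the communication channel, so the input is optimized for one fixed gain. Their conclusions agree with a long line of discreteness theorems \cite{smith,shamai,fahs}.

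In the model of \cite{kck}, one input must serve all gains. This changes the problem. For a fixed gain the information density is an entire function of the input. For Rayleigh fading it is guaranteed to be analytic only in a strip, and in the example of \cite{kck} the poles of the sensing cost lie exactly on the edge of that strip. For heavier tails there is no such strip. Our contributions are as follows.
\begin{enumerate}
\item For real or complex Rayleigh fading, and an echo at least as strong as the data link, the optimal amplitude is discrete with infinitely many levels on the whole interior of the tradeoff. This settles the example of \cite{kck}. We also find the slope of the tradeoff at minimum distortion.
\item For power gains with all exponential moments, discreteness holds for every echo strength.
\item For a class of fading laws whose tails come arbitrarily close to Rayleigh from the heavy side, the optimal input has a smooth positive density when the data link is strong enough. Thus the conclusions of \cite{wwc1,wwc2} can fail without transmitter state information.
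\end{enumerate}
We do not settle Rayleigh fading with a weaker echo, heavy tails at low signal-to-noise ratio, or multiple transmit antennas.

Section \ref{sec:model} gives the model. Sections \ref{sec:discrete} and \ref{sec:smooth} treat discrete and smooth inputs, respectively. Section \ref{sec:examples} applies the results to common fading laws.

\section{System Model}\label{sec:model}
The input $X\in\RR^d$ is one coherence block. The receiver and the transmitter observe, respectively,
\[
Y=\sqrt G\,X+N,\qquad Z=SX+\sigma N'.
\]
The noises $N,N'$ are standard Gaussian vectors independent of the state $(G,S)$. States and noises are i.i.d.\ over blocks and independent of the current input. The power gain $G>0$ has a finite mean and is known to the receiver only. The target coefficient $S$ is real or complex Gaussian with zero mean and unit variance per real dimension. In the complex case we identify $\RR^d$ with $\mathbb C^{d/2}$. Given $X=x$, the minimum mean squared error per real dimension of $S$ is
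\[
c(x)=\frac{\sigma^2}{\sigma^2+|x|^2},\qquad \sigma>0.
\]
All input laws $Q$ have a finite second moment, and $I(Q)=I(X;Y|G)$ is in nats. We take the formula of \cite{kck} as the definition of the tradeoff at power $P>0$:
\begin{equation}\label{eq:CD}
C(D)=\max\Big\{I(Q):\ \int|x|^2dQ\le P,\ \int c\,dQ\le D\Big\}.
\end{equation}
By Jensen's inequality, the least distortion is $D_{\min}=\sigma^2/(\sigma^2+P)$, and it requires $|X|^2=P$. Let $\bar D$ be the distortion of the white Gaussian input of power $P$. We call $D$ \emph{interior} if $D_{\min}<D<\bar D$. The maximizer in \eqref{eq:CD} is unique by Lemma \ref{lem:kkt} below, and we denote it by $Q^\star$.

A \emph{shell} is the uniform law on a sphere $|x|=r\ge0$, which is the pair $\pm r$ if $d=1$. An input is \emph{discrete} if it is a mixture of shells whose radii have no finite accumulation point.

\emph{Rayleigh fading} means that $G$ is chi-squared with $a$ degrees of freedom, where $a=1$ (real) or $a=2$ (complex), and $a\le d$. The echo is then at least as strong as the data link when $\sigma\le1$. The example of \cite{kck} is $d=a=\sigma=1$.

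We write $\phi$ for the standard Gaussian density, and $\lesssim$ for an inequality up to a constant factor. The positive constants $c_1,C_1$ may change from line to line.

\section{Discrete Optimal Inputs}\label{sec:discrete}
\begin{theorem}\label{th:discrete}
Let $P>0$ and let $D$ be interior.

a) If $\EE[e^{\sigma^2G/2}]<\infty$, then $Q^\star$ is discrete.

b) Suppose that the fading is Rayleigh and $\sigma\le1$, or that $G$ is constant and $G\sigma^2\le3$. Then $Q^\star$ is discrete with infinitely many shells. Moreover,
\begin{equation}\label{eq:slope}
C'(D_{\min}+)=\frac{(\sigma^2+P)^2}{2\sigma^2P}\;\EE\Big[G\,\big|\EE[X|Y,G]\big|^2\Big],
\end{equation}
where $X$ is uniform on the sphere of radius $\sqrt P$.
\end{theorem}

We begin with the optimality conditions. For an input $Q$, define
\[
f(g,\theta)=\log\int e^{\theta\cdot x-g|x|^2/2}\,Q(dx),\qquad
F(x)=\EE\big[f(G,Gx+\sqrt G\,N)\big].
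\]
We have $\theta\cdot\EE X-g\,\EE|X|^2/2\le f(g,\theta)\le|\theta|^2/(2g)$, so $F$ is finite. It is also convex, hence continuous. The information density, that is, the average over $G$ of the divergence of $P_{Y|X=x,G}$ from $P_{Y|G}$, equals
\[
J_Q(x)=\tfrac12\EE[G]\,|x|^2-F(x).
\]
For $\lambda,\mu\ge0$ let $L(Q)=I(Q)-\int(\lambda|x|^2+\mu c)\,dQ$ and
\begin{equation}\label{eq:Delta}
\Delta(x)=\lambda|x|^2+\mu c(x)-J_Q(x)=\big(\lambda-\tfrac12\EE[G]\big)|x|^2+F(x)+\mu c(x).
\end{equation}

\begin{lemma}\label{lem:kkt}
a) The maximizer in \eqref{eq:CD} exists, is unique and is rotation invariant. The function $C$ is concave and continuous on $[D_{\min},\infty)$.

b) $Q$ maximizes $L$ if and only if every point of its support is a global minimizer of $\Delta$. There is at most one such $Q$.

c) For interior $D$, both constraints are tight, and there are $\lambda,\mu>0$ for which $Q^\star$ maximizes $L$. Thus, for all $Q$,
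\begin{equation}\label{eq:mult}
I(Q)\le C(D)+\lambda\Big(\int|x|^2dQ-P\Big)+\mu\Big(\int c\,dQ-D\Big).
\end{equation}
\end{lemma}
\begin{proof}
a) The laws of power at most $P$ form a weakly compact set. For a fixed gain $g$, the entropy of $Y$ equals a constant plus $\EE|Y|$ minus the divergence from the density proportional to $e^{-|y|}$. It is therefore upper semicontinuous on this set. The mutual information at gain $g$ is at most $gP/2$, so $I$ is upper semicontinuous by Fatou's lemma. It is strictly concave because the output law determines the input law. These facts give a).

b) Sufficiency follows from $I(Q')\le\int J_Q\,dQ'$, which is an equality for $Q'=Q$. For necessity let $Q_s=(1-s)Q+s\delta_x$. Then $I(Q_s)\ge(1-s)I(Q)+sJ_{Q_s}(x)$, and optimality gives $J_{Q_s}(x)-\lambda|x|^2-\mu c(x)\le L(Q)$. Letting $s\downarrow0$ and using lower semicontinuity of divergence, we get $\Delta\ge-L(Q)$. Since $\int\Delta\,dQ=-L(Q)$ and $\Delta$ is continuous, equality holds on the support. Uniqueness follows from strict concavity.

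c) A shell of radius slightly below $\sqrt P$ is strictly feasible, so Lagrange multipliers exist. If $\lambda=0$, then $L$ is unbounded. If $\mu=0$, then $Q^\star$ is the Gaussian input, whose distortion exceeds $D$. Complementary slackness completes the proof.
\end{proof}

In the rest of this section $Q$ is rotation invariant with power $P$. We write $F(r)$ and $\Delta(r)$ for the values at $x=(r,0,\dots,0)$.

\subsection{Discreteness}
We use the identity theorem as in Smith \cite{smith}. The factor $(1+G)^{-1/2}$ in the next lemma is what handles poles on the edge of the strip.

\begin{lemma}\label{lem:strip}
Suppose $\EE[e^{b^2G/2}]<\infty$ for all $0<b<\sigma$. Then $F$ extends holomorphically to $|\im r|<\sigma$, and
\[
|F(ib)|\lesssim\EE\big[(1+G)^{-1/2}e^{b^2G/2}\big],\qquad \sigma/2\le b<\sigma.
\]
\end{lemma}
\begin{proof}
For $s>0$ let $f_s(y)=f(s^2,sy)-f(s^2,0)$. This function is even, convex and nonnegative, and $\nabla f_s(y)=\EE[sX|Y=y]$ at gain $s^2$. Two uses of Jensen's inequality give
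\[
\exp\EE\big[\tfrac12|y-sX|^2\,\big|\,Y=y\big]\le\frac1{\EE[e^{-|y-sX|^2/2}]}\le\exp\tfrac12(|y|^2+s^2P).
\]
Hence, similarly to \cite{pw},
\begin{equation}\label{eq:grad}
|\nabla f_s(y)|\le2|y|+s\sqrt P,\qquad f_s(y)\le|y|^2+s\sqrt P\,|y|.
\end{equation}
With $s=\sqrt G$ we have
\[
F(r)=\EE[f(G,0)]+\EE\Big[e^{-s^2r^2/2}\int e^{sry_1}\phi(y)f_s(y)\,dy\Big].
\]
The expression in the last expectation is entire in $r$, and locally uniformly $O((1+G)e^{G(\im r)^2/2})$. This gives the extension.

At $r=ib$ the inner integral is $O(1+s)$. After two integrations by parts it is also at most $(sb)^{-2}\int|\partial_1^2(\phi f_s)|$ in modulus. By convexity,
\[
\int\phi\,|\partial_1^2f_s|=\int\phi\,\partial_1^2f_s=\int f_s\,\partial_1^2\phi .
\]
Thus \eqref{eq:grad} gives $\int|\partial_1^2(\phi f_s)|\lesssim1+s$. The two bounds together show that the inner integral is $O(1/(1+s))$.
\end{proof}

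Suppose that the radii in the support of $Q^\star$ have a finite accumulation point. By Lemmas \ref{lem:kkt} and \ref{lem:strip}, $\Delta$ is then constant on $|\im r|<\sigma$. Since $\mu>0$, \eqref{eq:Delta} gives
\[
F(ib)\sim-\frac{\mu\sigma^2}{\sigma^2-b^2}\qquad(b\uparrow\sigma).
\]
If $\EE[e^{\sigma^2G/2}]<\infty$, Lemma \ref{lem:strip} shows that $F(ib)$ is bounded, a contradiction. This proves part a), and covers constant $G$ and Rayleigh fading with $\sigma<1$. For Rayleigh fading with $\sigma=1$, the lemma gives
\[
|F(ib)|\lesssim1+\int_1^\infty g^{-1/2}e^{-(1-b^2)g/2}dg\lesssim(1-b^2)^{-1/2},
\]
which is again a contradiction. So $Q^\star$ is discrete in part b) as well.

\subsection{Infinitely Many Shells}
\begin{lemma}\label{lem:mono}
Under the assumptions of Theorem \ref{th:discrete} b), the function $(\sigma^2+r^2)^2F'(r)/r$ is positive and strictly increasing for $r>0$.
\end{lemma}
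\begin{proof}
Let $B(z)$ be the mean of $e^{zx_1}$ over the unit sphere. Then $B'(z)\propto z^{1-d/2}\,\mathrm I_{d/2}(z)$, where $\mathrm I_n$ is the modified Bessel function. Now let $\theta>0$ denote the norm of the second argument of $f$, and let $f'=\partial f/\partial\theta$. Then $f'(g,\theta)$ is the mean of $|x|\,(\log B)'(\theta|x|)$ under the law proportional to $B(\theta|x|)e^{-g|x|^2/2}Q(dx)$. Since $\log B$ is even and strictly convex, this integrand vanishes at $0$ and increases with $|x|$. So $f'>0$. Also $\partial f'/\partial g\le0$, since this derivative is minus one half of the covariance of the integrand with $|x|^2$.

By \eqref{eq:grad} we may differentiate $F$ under the expectation. Polar coordinates give, up to a positive constant,
\begin{equation}\label{eq:Fprime}
\frac{F'(r)}r\propto\int_0^\infty\theta^{d-1}\,\frac{B'(\theta r)}r\;
\EE\Big[G^{1-d/2}f'(G,\theta)\,e^{-\theta^2/(2G)-Gr^2/2}\Big]d\theta .
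\end{equation}
Fix $\theta$. The logarithmic derivative of $B'(\theta r)/r$ in $r$ is $rb$, where
\[
b=\frac\theta r\,\frac{\mathrm I_{d/2+1}(\theta r)}{\mathrm I_{d/2}(\theta r)}>0.
\]
The recurrence $\mathrm I_n(z)-\mathrm I_{n+2}(z)=2(n+1)\mathrm I_{n+1}(z)/z$ and the inequality $\mathrm I_n\mathrm I_{n+2}\le\mathrm I_{n+1}^2$ for $n\ge0$ \cite{amos} give
\begin{equation}\label{eq:amos}
\theta^2\le(d+2)b+r^2b^2.
\end{equation}

Consider Rayleigh fading and put $v=1+r^2$. Let $\bar g$ be the mean of the density proportional to
\[
g^{(a-d)/2}e^{-vg/2-\theta^2/(2g)},\qquad g>0.
\]
The logarithmic derivative of the expectation in \eqref{eq:Fprime} is $-r$ times the mean of this density after reweighting by $f'(g,\theta)$. As $f'$ is nonincreasing in $g$, that derivative is at least $-r\bar g$.

Let $T(g)=vg^2-(4+a-d)g-\theta^2$. Integration by parts shows that $T$ has mean zero under the displayed density, so $T(\bar g)\le0$ by convexity. On the other hand, \eqref{eq:amos} gives
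\[
T(b+4/v)\ge b^2+(2-a)b+4(d-a)/v>0.
\]
Since $T$ is convex and $T(0)<0$, we obtain $\bar g<b+4/v$. So, for every $\theta$, the integrand in \eqref{eq:Fprime} multiplied by $(1+r^2)^2$ has logarithmic derivative at least $r(4/v+b-\bar g)>0$. The claim follows because $(\sigma^2+r^2)/(1+r^2)$ is nondecreasing for $\sigma\le1$.

For constant $G$, \eqref{eq:Fprime} shows that $e^{Gr^2/2}F'(r)/r$ is nondecreasing. If $G\sigma^2\le3$, then $(\sigma^2+r^2)^2e^{-Gr^2/2}$ is strictly increasing for $r^2\le\sigma^2/3$. For $r^2\ge\sigma^2/3$, the factor $(\sigma^2+r^2)^2/r$ is strictly increasing, and $F'$ is nondecreasing by convexity.
\end{proof}

Differentiating \eqref{eq:Delta} gives
\begin{equation}\label{eq:Dprime}
\frac{(\sigma^2+r^2)^2}r\Delta'(r)=(2\lambda-\EE[G])(\sigma^2+r^2)^2+\frac{(\sigma^2+r^2)^2}rF'(r)-2\mu\sigma^2.
\end{equation}
If $2\lambda\ge\EE[G]$, the right side is strictly increasing, so $\Delta$ has only one minimizing radius. Then $Q^\star$ is a single shell of power $P$ and has distortion $D_{\min}$, contrary to Lemma \ref{lem:kkt} c). Hence $2\lambda<\EE[G]$.

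For an input with bounded support, $f(g,\theta)\lesssim|\theta|$ and so $F(r)\lesssim1+r$. Its function $\Delta$ is bounded below only if $2\lambda\ge\EE[G]$. Therefore $Q^\star$ has unbounded support, and it has infinitely many shells.

\subsection{Slope at Minimum Distortion}
Let $D\downarrow D_{\min}$. We have $2\lambda<\EE[G]$, and testing \eqref{eq:mult} with the shell of power $2P$ shows that $\mu$ is bounded. Let $(\lambda_0,\mu_0)$ be a limit point. Passing to the limit in \eqref{eq:mult}, we see that the shell of power $P$ maximizes $L$ for these multipliers. Its support is bounded, so $2\lambda_0=\EE[G]$. For this shell, \eqref{eq:Dprime} vanishes at $r=\sqrt P$, and
\[
\sqrt P\,F'(\sqrt P)=\EE[X\cdot\nabla F(X)]=\EE\big[G\,X\cdot\EE[X|Y,G]\big]=\EE\big[G\,|\EE[X|Y,G]|^2\big].
\]
Thus $\mu_0$ equals the right side of \eqref{eq:slope}. Since $\mu$ is a supergradient of $C$ at $D$, it converges to $C'(D_{\min}+)$. This completes the proof of Theorem \ref{th:discrete}.

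\section{Smooth Optimal Inputs}\label{sec:smooth}
A positive random variable $V$ is a \emph{generalized gamma convolution} (GGC) \cite{bondesson} if $\EE[e^{-sV}]=e^{-\Phi_0(s)}$, where
\begin{equation}\label{eq:ggc}
\Phi_0(s)=v_0s+\int_0^\infty\log(1+s/z)\,\Omega(dz)
\end{equation}
for some $v_0\ge0$ and some positive measure $\Omega$.

\begin{definition}\label{def:heavy}
A gain $G_0>0$ with finite mean is \emph{heavy} if $1/G_0$ is a GGC and, for some $0<\alpha<1/2$,
\[
\EE[G_0^{-\alpha}]<\infty,\qquad -\log\Pr(G_0>g)=O\big(g^{\alpha/(1-\alpha)}\big)\quad(g\to\infty).
\]
\end{definition}
The Rayleigh tail corresponds to the excluded value $\alpha=1/2$. Section \ref{sec:examples} verifies the definition for standard models.

\begin{theorem}\label{th:smooth}
Let $G=\gamma G_0$ with $G_0$ heavy, and fix $d$, $P$ and $\sigma$. In each of the following cases, $Q^\star$ has a density that is a Gaussian density times a $C^\infty$ function bounded above and below by positive constants.

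a) $D$ is any fixed interior distortion and $\gamma$ is large enough. The density is then proportional to
\[
\exp\big(-|x|^2/(2p)-\mu c(x)+O(\gamma^{-\alpha})\big)
\]
uniformly in $x$, where $p,\mu>0$ may depend on $\gamma$.

b) $\gamma P/d>\gamma_0$, where $\gamma_0$ depends only on the law of $G_0$, and $D<\bar D$ is close enough to $\bar D$.
\end{theorem}

We shall construct an input for which $\Delta$ is constant. The linearized equation is infinitely smoothing, so its inverse loses more than any number of derivatives. We show that this loss nearly cancels in the nonlinear terms. What remains is absorbed by the strict subadditivity of $|\omega|^{2\alpha}$, a device familiar from Gevrey-class estimates such as \cite{bmm}.

\subsection{Problem Formulation}
Given $0<\lambda<\EE[G]/2$, define $p>0$ by
\begin{equation}\label{eq:p}
\lambda=\tfrac12\,\EE\big[G/(1+pG)\big].
\end{equation}
Rescaling the input replaces $(p,\gamma,\sigma)$ by $(1,p\gamma,\sigma/\sqrt p)$. We therefore take $p=1$ until Section \ref{sec:finish}.

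Put $t=G/(1+G)$ and $u=1-t$. Let $H_u$ denote convolution with the white Gaussian law of variance $u$. For the input $\phi$, the posterior of $X$ is Gaussian with variance $u$. Its mean is $tx+\sqrt{tu}\,N$ when $Y=\sqrt G\,x+N$. If $Q$ has density proportional to $\rho\phi$, with $\log\rho$ bounded, Bayes' rule gives
\[
J_Q(x)=\text{const}+\lambda|x|^2-\Nc\rho(x),\qquad
\Nc\rho(x)=\EE\big[\log(H_u\rho)(tx+\sqrt{tu}\,N)\big].
\]
By Lemma \ref{lem:kkt} b), this $Q$ is the unique maximizer of $L$ provided that
\begin{equation}\label{eq:main}
\Nc\rho=-\mu c.
\end{equation}

Set $\beta=2\alpha<1$, $\epsilon=\gamma^{-\alpha}$ and $e_\omega(x)=e^{i\omega\cdot x}$. For $j=1,2$, let $\Ac_j$ be the Banach algebra of functions $h=\int e_\omega\,\hat h(d\omega)$, where $\hat h$ is a complex measure with
\[
\|h\|_{\Ac_j}=\int e^{j|\omega|^\beta}|\hat h|(d\omega)<\infty.
\]
These functions are bounded and $C^\infty$.

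We also use finite complex measures $\nu$ on $(0,1]$, with coordinate $t$ and $u=1-t$. Let $*$ be multiplicative convolution and $\delta$ the unit mass at $1$. The Mellin transform of $\nu$ is $\int t^k\nu(dt)$. For $k\ge0$ put
\[
\|\nu\|_k=\int e^{-ku}|\nu|(dt),\qquad\text{so that}\qquad\|\nu*\nu'\|_k\le\|\nu\|_k\|\nu'\|_0.
\]
Define the mixture of Mehler operators $M_\nu h(x)=\int\EE[h(tx+\sqrt{1-t^2}\,N)]\,\nu(dt)$. Then $M_\nu M_{\nu'}=M_{\nu*\nu'}$, and
\begin{equation}\label{eq:mehler}
M_\nu e_\omega=\int e^{-(1-t^2)|\omega|^2/2}e_{t\omega}\,\nu(dt),\qquad
\|M_\nu e_\omega\|_{\Ac_1}\le e^{|\omega|^\beta}\|\nu\|_{|\omega|^2/2}.
\end{equation}
Let $w$ be the law of $G/(1+G)$, and let $m(k)$, $\re k\ge0$, be its Mellin transform. The linearization of $\Nc$ at $\rho=1$ is $M_w$.

We use the Carlson-Beurling inequality: a function $q\in L^2(\RR)$ with $q'\in L^2(\RR)$ is the Fourier transform of a function whose $L^1$ norm is $\lesssim(\|q\|_{L^2}\|q'\|_{L^2})^{1/2}$.

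\subsection{The Fading Law}
\begin{lemma}\label{lem:fading}
For all large $\gamma$ we have $\EE|\log t|\lesssim\epsilon$ and
\begin{equation}\label{eq:minv}
m(k)\ne0,\qquad|1/m(k)-1|\lesssim\epsilon\,e^{|k|^\alpha}\qquad(\re k\ge0).
\end{equation}
Moreover, there is a finite measure $\tau$, possibly signed, with
\begin{equation}\label{eq:tau}
uw=\tau*w,\qquad\|\tau\|_k\lesssim\epsilon(1+k)^{\alpha-1}\qquad(k\ge0).
\end{equation}
The constants and the threshold on $\gamma$ depend only on the law of $G_0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the Laplace exponent.} Let $\Phi_0$ be the exponent of $1/G_0$. Then $\Phi_0(s)\lesssim s^\alpha$ for $s>0$. For small $s$ this follows from $1-e^{-x}\le x^\alpha$. For large $s$ it follows from $e^{-\Phi_0(s)}\ge e^{-s/g}\Pr(G_0>g)$ with $g=s^{1-\alpha}$. In particular $v_0=0$. For $|\arg s|\le3\pi/4$, \eqref{eq:ggc} and concavity give $|\Phi_0'(s)|\lesssim\Phi_0'(|s|)\le\Phi_0(|s|)/|s|$. So the exponent $\Phi(s)=\Phi_0(s/\gamma)$ of $V=1/G$ satisfies
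\begin{equation}\label{eq:Phi}
|\Phi(s)|+|s\Phi'(s)|\lesssim\epsilon|s|^\alpha,\qquad|\arg s|\le3\pi/4.
\end{equation}
Since $t=1/(1+V)$, we also have $\EE|\log t|\le\EE[V^\alpha]/\alpha\lesssim\epsilon$.

\emph{Step 2: comparison of $m$ with $e^{-\Phi}$.} Let $\Psi(k)=m(k)e^{\Phi(k)}-1$. We claim that
\begin{equation}\label{eq:Psi}
|\Psi(k)|+|k\Psi'(k)|\lesssim\epsilon\min\big(|k|^\alpha,|k|^{\alpha-1/2}\big),\qquad\re k\ge0.
\end{equation}
For $|k|\le1$ this follows from \eqref{eq:Phi} and $|m'|\le\EE|\log t|$. By symmetry we may now assume $|k|\ge1$ and $0\le\arg k\le\pi/2$. Applying the gamma integral to $(1+V)\cdot(1+V)^{-k-1}$ gives
\[
\Psi(k)=\frac1{\Gamma(k+1)}\int_0^\infty s^ke^{-s}\,b(s,k)\,ds,\qquad
b(s,k)=(1+\Phi'(s))\,e^{\Phi(k)-\Phi(s)}-1.
\]
Let $z_0=x_0e^{-i\pi/8}$ for a small absolute constant $x_0>0$. Deform the path into the segment from $0$ to $ke^{-z_0}$, the arc $s=ke^z$ with $z\in[-z_0,z_0]$, and the radial ray from $ke^{z_0}$ to infinity. Stirling's formula gives $|\Gamma(k+1)|\gtrsim|k|^{1/2}|k^ke^{-k}|$.

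On the arc put $y=|k|^{1/2}|z|$. Since $|\arg(kz^2)|\le3\pi/8$ and $\alpha<1/2$, \eqref{eq:Phi} gives
\[
|s^ke^{-s}|\le|k^ke^{-k}|\,e^{-c_1y^2},\qquad|b(s,k)|\lesssim\epsilon|k|^{\alpha-1/2}e^{C_1y}.
\]
So the arc contributes $O(\epsilon|k|^{\alpha-1/2})$. This contribution is holomorphic, with the same bound, for $|k|\ge1/2$ and $-\pi/8\le\arg k\le5\pi/8$. By Cauchy's estimate its derivative is $O(\epsilon|k|^{\alpha-3/2})$.

Along the two radial pieces, the derivative of $-\log|s^ke^{-s}|$ with respect to $\log|s|$ is $\re(s-k)$. We have $\pm\re(ke^{\pm z_0}-k)\ge c_1|k|$ and $\re k\ge0$. Hence this derivative is nonpositive on the segment and at least $c_1|s|$ on the ray. On both pieces it follows that
\[
|s^ke^{-s}|\le|k^ke^{-k}|\,e^{-c_1(|k|+|s|)}.
\]
By \eqref{eq:Phi}, we also have $|b|+|\partial_kb|\lesssim\epsilon(1+|s|^{\alpha-1})e^{C_1(|k|^\alpha+|s|^\alpha)}$ there. These pieces therefore contribute $O(\epsilon e^{-c_1|k|})$. So do their derivatives in $k$, which add only logarithmic factors and endpoint terms. This proves \eqref{eq:Psi}, and \eqref{eq:minv} follows from $1/m=e^\Phi/(1+\Psi)$.

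\emph{Step 3: construction of $\tau$.} Split $\Psi(iy)$ by a smooth dyadic partition of unity, and apply the Carlson-Beurling inequality to each piece. By \eqref{eq:Psi} the resulting $L^1$ norms sum to $O(\epsilon)$. Since $\Psi$ is bounded and holomorphic in the right half-plane, its inverse transform is supported on a half-line. Thus $1+\Psi$ is the Mellin transform of a measure $\kappa$ on $(0,1]$ with $\|\kappa-\delta\|_0\lesssim\epsilon$. For small $\epsilon$ it has a convolution inverse with $\|\kappa^{-1}\|_0\le2$. Also $\|u\kappa\|_k\lesssim\epsilon/(1+k)$, because $u\delta=0$ and $ue^{-ku}\le1/(1+k)$.

The L\'evy-Khintchine formula gives $\Phi(k)=\int(1-t^k)\Pi(dt)$ with $\Pi\ge0$. The positive measure $\varpi=u\Pi$ has Mellin transform $\Phi(k+1)-\Phi(k)\lesssim\epsilon(1+k)^{\alpha-1}$ for $k\ge0$. Since $e^{-ku}\le t^{k/2}+e^{-k/2}$, the same bound holds for $\|\varpi\|_k$. With $\exp_*$ the convolution exponential, set
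\[
\tau=\big[(\delta-\exp_*(-\varpi))*(t\kappa)+u\kappa\big]*\kappa^{-1}.
\]
Its Mellin transform is $1-m(k+1)/m(k)$, so $\tau*w=uw$. The bound in \eqref{eq:tau} follows from $\|\delta-\exp_*(-\varpi)\|_k\le\|\varpi\|_k\,e^{\|\varpi\|_0}$.
\end{proof}

\subsection{The Linear Equation}
\begin{lemma}\label{lem:linear}
We have $c\in\Ac_2$, with $\hat c$ absolutely continuous. For $\gamma$ as in Lemma \ref{lem:fading}, there is a real $\psi\in\Ac_1$ with $M_w\psi=c$ and $\|\psi-c\|_{\Ac_1}\lesssim\epsilon$, locally uniformly in $\sigma>0$.
\end{lemma}
\begin{proof}
The measure $\hat c$ is rotation invariant. Its density in $\xi=|\omega|$ is $\eta(\xi)\propto\xi^{d/2}\,\mathrm K_{d/2-1}(\sigma\xi)$, with $\mathrm K$ the modified Bessel function of the second kind. This function is holomorphic and $O(e^{-\sigma|\xi|/2})$ for $|\arg\xi|\le1/2$, which gives the first claim.

By \eqref{eq:mehler}, $M_w$ acts on the measure $e^{-\xi^2/2}\eta(\xi)d\xi$ by multiplicative convolution with $w$. It therefore multiplies the Mellin transform
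\[
A(k)=\int_0^\infty\xi^ke^{-\xi^2/2}\eta(\xi)\,d\xi
\]
by $m(k)$. The same holds for any other radial density. Rotating the path by $\pm\vartheta$, with $0<\vartheta\le1/2$, gives for $k_0\ge-1/2$
\begin{equation}\label{eq:A}
|A(k_0+iy)|\lesssim e^{-\vartheta|y|}\int_0^\infty z^{k_0}e^{-z^2/2+\vartheta^2z^2-\sigma z/2}dz.
\end{equation}
Define
\[
q(\xi)=\frac1{2\pi}\int_{\RR}\xi^{-k-1}A(k)\Big(\frac1{m(k)}-1\Big)dy,\qquad k=k_0+iy.
\]
This function is real. By \eqref{eq:minv}, \eqref{eq:A} and Cauchy's theorem, it does not depend on $k_0\ge0$.

First take $k_0=0$. On this line $A$ decays exponentially, and so does $A'$ by Cauchy's estimate. Also $|m'|\lesssim\epsilon$. The Carlson-Beurling inequality, with $\log\xi$ as the dual variable, gives $\int_0^\infty|q|\,d\xi\lesssim\epsilon$. By Fourier inversion, $q$ has Mellin transform $A/m-A$ on this line.

For $\xi\ge1$ take $k_0=\xi^2$ and $\vartheta=1/(2\xi)$. The function $k_0\log z-z^2/2$ has its maximum at $z=\xi$, and its second derivative is at most $-1$. Also $\vartheta^2z^2\le(1+|z-\xi|)^2/4$. Hence \eqref{eq:A} is $O(\xi^{k_0}e^{-\xi^2/2-\sigma\xi/2-|y|/(2\xi)})$. Using \eqref{eq:minv} and $\alpha/(1-\alpha)\le\beta$, we get
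\[
e^{\xi^2/2}|q(\xi)|\lesssim\frac\epsilon\xi\,e^{-\sigma\xi/2+\xi^\beta}\int e^{|y|^\alpha-|y|/(2\xi)}dy
\lesssim\epsilon\,e^{-\sigma\xi/2+C_1\xi^\beta}.
\]
Let $\hat\psi$ be rotation invariant with radial density $\eta+e^{\xi^2/2}q$. The two estimates give the norm bound. The Mellin transform associated with $\psi$ is $A/m$, so $M_w\psi=c$.
\end{proof}

\subsection{The Nonlinear Equation}
The next lemma deconvolves $w$ from the weights that occur in the expansion of $\Nc$. Its bound involves only a difference of two powers, which is the cancellation mentioned above.

\begin{lemma}\label{lem:cancel}
Fix $r_0>0$ and let $\gamma$ be large. For $k,\ell\ge0$, and for $\zeta\in\mathbb C$ at distance $r_0$ from $[0,1]$, there is a measure $\nu=\nu(\zeta,k,\ell)$, continuous in its arguments, such that
\[
\nu*w=\frac{e^{(k-\ell)u}}{\zeta-u}\,w,\qquad
\|\nu-\delta/\zeta\|_k\lesssim e^{C_1\epsilon|k^\alpha-\ell^\alpha|}-1+\epsilon.
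\]
The constants and the threshold on $\gamma$ depend only on $r_0$ and the law of $G_0$.
\end{lemma}
\begin{proof}
Define operators on measures by $R\nu=(t\nu)*\tau$ and $U\nu=u\nu+R\nu$. The identity $1-tt'=u+tu'$ and \eqref{eq:tau} give $(U\nu)*w=u\,(\nu*w)$. They also give
\[
\|R\nu\|_k\le\|\nu\|_k\sup_{0<t\le1}t\,\|\tau\|_{kt}\le C_1\epsilon(1+k)^{\alpha-1}\|\nu\|_k.
\]
For small $\epsilon$, the resolvent $(\zeta-U)^{-1}$ therefore has norm at most $2/r_0$ in every $\|\cdot\|_k$. Put $q=k-\ell$ and $\nu=(\zeta-U)^{-1}e^{qU}\delta$. The first claim follows.

Expand $e^{qU}$ in its Dyson series. The $n$th term is the integral of
\[
e^{(q-q_n)u}R\,e^{(q_n-q_{n-1})u}R\cdots R\,e^{q_1u}
\]
over points $q_1,\dots,q_n$ ordered from $0$ to $q$. The zeroth term maps $\delta$ to $\delta$. Since $\|e^{su}\nu'\|_k=\|\nu'\|_{k-s}$, the $j$th factor $R$ is estimated in the norm of index $\ell+q_j\ge0$. For either sign of $q$ we obtain
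\[
\|e^{qU}\delta-\delta\|_k\le\exp\Big(C_1\epsilon\Big|\int_\ell^k(1+s)^{\alpha-1}ds\Big|\Big)-1.
\]
The integral is at most $|k^\alpha-\ell^\alpha|/\alpha$ in modulus. Finally, $(\zeta-U)^{-1}\delta-\delta/\zeta=(\zeta-U)^{-1}\tau/\zeta$ has norm $O(\epsilon)$.
\end{proof}

\begin{proposition}\label{prop:solve}
Fix $\mu_0\ge0$ and $\sigma_0>0$. For all $(\mu,\sigma)$ in some neighborhood of $(\mu_0,\sigma_0)$, and all $\gamma$ above a common threshold, \eqref{eq:main} has a positive solution with $\|\log\rho+\mu c\|_{\Ac_1}\lesssim\epsilon$. If $\mu_0=0$, the threshold can be taken to be a number $\gamma_0$ that depends only on the law of $G_0$.
\end{proposition}
\begin{proof}
\emph{Step 1: expansion.} Let $c_0$ be the cost for $\sigma_0$, and let $\rho_*=e^{-\mu_0c_0}$. Consider the closed subalgebra of $\Ac_2$ in which $\hat h$ is an integrable function plus an atom at $0$. Since $\beta<1$, Wiener's lemma for weighted algebras \cite{grs} applies: the spectrum of each element is the closure of its range. The functions $H_u\rho_*$, $0\le u\le1$, form a continuous path in this subalgebra and are at least $e^{-\mu_0}$. Hence
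\[
\Lambda=2\max_{0\le u\le1}\|1/H_u\rho_*\|_{\Ac_2}<\infty.
\]
Restrict $\hat\rho_*$ to a large ball to obtain a real $\rho_0$ with $\|\rho_0-\rho_*\|_{\Ac_2}\le1/(4\Lambda)$. For $u\in[0,1]$, the function $H_u\rho_0$ has positive spectrum and an inverse of norm less than $\Lambda$. The map $\zeta\mapsto H_\zeta\rho_0$ is entire, because $\hat\rho_0$ has compact support. So there is $r_0>0$ such that
\[
b_0(\zeta)=\log H_\zeta\rho_0,\qquad b_n(\zeta)=\frac{(-1)^{n+1}}{n\,(H_\zeta\rho_0)^n}\quad(n\ge1)
\]
are holomorphic within distance $2r_0$ of $[0,1]$, with $\|b_n(\zeta)\|_{\Ac_2}\lesssim\Lambda^n$. Let $\mathcal B$ be the set of real $h$ with $\|h\|_{\Ac_1}\le1/(2\Lambda)$. For $h\in\mathcal B$ and $u\in[0,1]$,
\begin{equation}\label{eq:series}
\log H_u(\rho_0+h)=\sum_{n\ge0}b_n(u)\,(H_uh)^n.
\end{equation}

\emph{Step 2: factoring out $M_w$.} For frequencies $\omega_0,\dots,\omega_n$ put
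\[
\omega=\sum_{j=0}^n\omega_j,\qquad k=\tfrac12|\omega|^2,\qquad\ell=\tfrac12\sum_{j=1}^n|\omega_j|^2.
\]
Using the contour at distance $r_0$ from $[0,1]$, define
\[
\Tc(h)=\sum_{n\ge0}\oint\frac{d\zeta}{2\pi i}\int M_{\nu(\zeta,k,\ell)}e_\omega\;
\widehat{b_n(\zeta)}(d\omega_0)\prod_{j=1}^n\hat h(d\omega_j).
\]
If $\nu$ is replaced by $\delta/\zeta$, this becomes \eqref{eq:series} at $u=0$. Thus $\Tc(h)=\log(\rho_0+h)+\Ec(h)$, where $\Ec$ is the same series with $\nu-\delta/\zeta$ in place of $\nu$.

To bound $\Ec$, label the frequencies so that $\omega_1$ is the largest of $\omega_1,\dots,\omega_n$, with $\omega_1=0$ if $n=0$. Put $\Xi=|\omega_0|^\beta+\sum_{j\ge2}|\omega_j|^\beta$. By subadditivity, $(2k)^\alpha$ and $(2\ell)^\alpha$ are both within $\Xi$ of $|\omega_1|^\beta$. So $|k^\alpha-\ell^\alpha|\le2\Xi$. The tangent bound for $z^\beta$ at $z=|\omega_1|$ gives
\[
|\omega|^\beta\le|\omega_0|^\beta+|\omega_1|^\beta+\beta\sum_{j\ge2}|\omega_j|^\beta
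\le2|\omega_0|^\beta+\sum_{j\ge1}|\omega_j|^\beta-(1-\beta)\Xi.
\]
For small $\epsilon$ we have $e^{-(1-\beta)\Xi}(e^{2C_1\epsilon\Xi}-1+\epsilon)\lesssim\epsilon$ uniformly in $\Xi\ge0$. Hence \eqref{eq:mehler} and Lemma \ref{lem:cancel} yield, uniformly in $n$,
\[
\|M_{\nu-\delta/\zeta}\,e_\omega\|_{\Ac_1}\lesssim\epsilon\,e^{2|\omega_0|^\beta}\prod_{j=1}^ne^{|\omega_j|^\beta}.
\]
The $n$th term of $\Ec$ thus comes from an $n$-linear map on $\Ac_1$ of norm $O(\epsilon\Lambda^n)$. So the series converges on $\mathcal B$, where the norm and the Lipschitz constant of $\Ec$ are both $O(\epsilon)$.

Next, $1-t^2=u+tu$. By Lemma \ref{lem:cancel} and \eqref{eq:mehler},
\[
M_wM_\nu e_\omega(x)=\EE\Big[\frac{e^{-\ell u}}{\zeta-u}\,e_\omega(tx+\sqrt{tu}\,N)\Big].
\]
On integrating over the frequencies, the factor $e^{-\ell u}$ turns each $h$ into $H_uh$. Cauchy's formula and \eqref{eq:series} then give
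\begin{equation}\label{eq:factor}
M_w\Tc(h)=\Nc(\rho_0+h).
\end{equation}
All sums and integrals here converge absolutely.

\emph{Step 3: fixed point.} With $\psi$ from Lemma \ref{lem:linear}, consider the map
\[
h\longmapsto\exp\big(-\mu\psi-\re\Ec(h)\big)-\rho_0 .
\]
The cost $c$ depends continuously on $\sigma$ in $\Ac_1$. So, for small $\epsilon$ and $(\mu,\sigma)$ near $(\mu_0,\sigma_0)$, the exponential is within $1/(4\Lambda)$ of $\rho_*$ for all $h\in\mathcal B$. The map then sends $\mathcal B$ into itself with Lipschitz constant $O(\epsilon)$, and it has a fixed point $h$. The function $\rho=\rho_0+h$ is positive, and $\re\Tc(h)=-\mu\psi$. Applying $M_w$ and using \eqref{eq:factor} gives \eqref{eq:main}. Moreover, $\log\rho+\mu c=\mu(c-\psi)-\re\Ec(h)$ has norm $O(\epsilon)$.

If $\mu_0=0$, take $\rho_0=1$, $\Lambda=2$ and $r_0=1$. The bounds on $\Ec$ then depend only on the law of $G_0$, and $\mu\psi$ is made small by shrinking the neighborhood alone.
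\end{proof}

\subsection{Proof of Theorem \ref{th:smooth}}\label{sec:finish}
It remains to place the multipliers of Lemma \ref{lem:kkt} c) in the range of Proposition \ref{prop:solve}.

a) Let $\mathsf h$ denote differential entropy. Up to a term independent of $Q$, $I(Q)$ equals $\mathsf h(X+N/\sqrt G\,|\,G)$, which is at least $\mathsf h(Q)$. For $Q^\star$ and $\gamma\ge1$, this conditional entropy is at most
\[
\mathsf h_0=\tfrac d2\,\EE\log\big(2\pi e(P/d+1/G_0)\big)<\infty.
\]
So \eqref{eq:mult} gives, for all $Q$ with a density and all $\gamma\ge1$,
\[
\mathsf h(Q)\le\mathsf h_0+\lambda\Big(\int|x|^2dQ-P\Big)+\mu\Big(\int c\,dQ-D\Big).
\]
A strictly feasible uniform law on a thin annulus shows that $\lambda$ and $\mu$ are bounded above. A wide Gaussian law with $\mathsf h(Q)\ge\mathsf h_0+1$ and $\int c\,dQ\le D$ shows that $\lambda$ is bounded away from zero.

The right side of \eqref{eq:p} decreases in $p$ and tends to $1/(2p)$ as $\gamma\to\infty$. Hence, for large $\gamma$, the solution $p$ exists and stays in a compact subset of $(0,\infty)$. The rescaled parameters $(\mu,\sigma/\sqrt p)$ stay in a compact set, while $p\gamma\to\infty$. Cover this set by finitely many neighborhoods from Proposition \ref{prop:solve}. For large $\gamma$ we obtain a maximizer of $L$ of the stated form, and it equals $Q^\star$ by uniqueness.

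b) Let $D\uparrow\bar D$. Testing \eqref{eq:mult} with a fixed strictly feasible shell shows that $(\lambda,\mu)$ is bounded. For any limit point $(\lambda_0,\mu_0)$, \eqref{eq:mult} shows that the Gaussian input of power $P$ maximizes $L$. Its information density is quadratic and its support is $\RR^d$. Lemma \ref{lem:kkt} b) therefore forces $\mu_0=0$, and $\lambda_0$ is given by \eqref{eq:p} with $p=P/d$. Thus $\mu\to0$ and $p\to P/d$. Eventually $p\gamma>\gamma_0$, and the case $\mu_0=0$ of Proposition \ref{prop:solve} applies. \hfill$\square$

\section{Examples}\label{sec:examples}
\subsection{Rayleigh Fading with Perfect Feedback}
Take $Y=Z=SX+N$ with real $S$, as in \cite{kck}. The receiver can remove the sign of $S$, so this is our model with $G=S^2$ and $d=\sigma=1$. By Theorem \ref{th:discrete}, at every power and every interior distortion, the unique optimal input is a symmetric pulse amplitude constellation with infinitely many points and no finite accumulation point. Neither a finite constellation nor a density attains the tradeoff there. The curve leaves $D_{\min}=1/(1+P)$ with slope
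\[
\tfrac12(1+P)^2\;\EE\big[S^2\tanh^2(S^2P+S\sqrt P\,N)\big].
\]
For the complex channel, the optimal input consists of infinitely many concentric rings.

\subsection{Rayleigh Fading with Shadowing}
The hyperbolically completely monotone densities include the gamma and lognormal densities. This class is closed under independent products and under powers with exponent of modulus at least one, and each of its members is a GGC \cite[Ch.~5]{bondesson}.

Let $G_0$ be a Rayleigh gain times an independent nondegenerate lognormal variable. Then $1/G_0$ is a GGC and $-\log\Pr(G_0>g)=O(\log^2g)$, so $G_0$ is heavy for every $0<\alpha<1/2$. Keep the Gaussian target, and take $\sigma=\gamma=1$. By Theorem \ref{th:smooth} b), for large $P$ and $D$ close to $\bar D$, the optimal input has a smooth positive density. This holds however small the shadowing variance is, with thresholds that depend on it. Without shadowing, the optimal input at the same $P$ and $D$ is discrete.

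The product of two independent Rayleigh gains is also heavy, with $\alpha=1/3$.

\subsection{Weibull Fading}
Let $G=\gamma G_0$ with $\Pr(G_0>g)=\exp(-g^\theta)$, and let $d\ge2$. The value $\theta=1$ is complex Rayleigh fading up to scale. Fix $P$, $\sigma$ and an interior $D$.
\begin{enumerate}
\item If $\theta>1$, the optimal input is discrete for every $\gamma$, by Theorem \ref{th:discrete} a).
\item If $\theta=1$ and $\gamma\sigma^2\le2$, it is discrete with infinitely many shells, by Theorem \ref{th:discrete} b) after rescaling the input.
\item If $0<\theta<1$, then $G_0$ is the power $1/\theta$ of an exponential variable and is heavy with $\alpha=\theta/(1+\theta)$. The optimal input has a smooth positive density for all large $\gamma$, by Theorem \ref{th:smooth} a).
\end{enumerate}
The case $\theta=1$ with $\gamma\sigma^2>2$ is left open, as is its real counterpart, the noisy-feedback example of \cite{akwc}.

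\end{document}
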